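# Explaining Models Within Their Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision maker knows that the marginal effects of a real-valued true model lie in a given convex body. She receives an explanation from a finite-dimensional family of models that obey the same bounds, including the linear models that do. The explainer must satisfy the two axioms of Yang, Yoder and Zentefis (2024). I determine which bounds allow accurate explanations. Suppose that, in some coordinates, the bounds concern only single inputs and disjoint groups of inputs. Then, on a cube in those coordinates, explanations can be almost perfect for both average and worst-case payoffs. For *every* other set of bounds, there is a quadratic model and a two-action problem in which every explanation, of any dimension, is worthless under both criteria. Under a Euclidean Lipschitz bound with two or more inputs, every explanation of a smooth model is linear.

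JEL classification: C50, D81

Keywords: model explanations, shape restrictions, marginal effects, projections

## 1 Introduction

People who cannot understand a model often know something about it. A policymaker may know that a technology has nonnegative elasticities and nonincreasing returns to scale. A regulator may hold a certificate that limits how fast a neural network responds to its inputs. An explanation that violates these bounds describes a model its audience has already ruled out. When can an explanation respect the bounds and still be accurate?

Yang, Yoder and Zentefis (2024), henceforth YYZ, provide a framework for this question. Their *explainer* sends each possible true model to a possible model in a finite-dimensional family of intelligible ones. It leaves intelligible models unchanged and commutes with mixtures. The decision maker (DM) guards against every model consistent with the explanation. YYZ's Theorem 1 states that explanations can be almost perfect for a *Utilitarian* DM, who averages over inputs. Their Theorem 3 states that explanations are futile for a *Rawlsian* DM, who considers the worst input.

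Both statements concern a linear space of possible models, and the first is false as stated in the February 2024 version. Take one action, the payoff $-|y|$, and the true model $0$. The explainer has a nonzero kernel, and all multiples of a kernel element are consistent with the explanation. The DM's guarantee is therefore $-\infty$ in every dimension, although her true payoff is $0$. A positive result for general payoffs needs a bound on the possible models.

This paper bounds their marginal effects. The possible models are the real functions whose gradients lie in a compact convex set $S$ with nonempty interior. I keep YYZ's axioms and assume that linear models are intelligible. The main results classify the sets $S$ for which almost-perfect explanation can be achieved. The answer is the same for Utilitarian and Rawlsian DMs.

Say that $S$ has *block form* if, in some coordinates, it restricts only individual marginal effects and their sums over disjoint groups. In that case, on a cube in those coordinates, an explainer of dimension $n$ loses $O(n^{-1/K})$ in both regimes, where $K$ is the number of inputs (Theorem 1). In every other case, and on any convex body of inputs, one fixed quadratic model defeats all explainers at once (Theorem 2). Its explanation is always consistent with models arbitrarily close to linear ones.

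The boundary is easy to cross. Bounds on each elasticity and on returns to scale have block form. Adding a binding bound on the combined elasticity of two out of three inputs destroys it. With two inputs, bounds along three directions have block form, and bounds along four do not.

When $S$ has a smooth boundary and $K\ge2$, the failure is more severe. Every explanation of a smooth model is then linear, with a weighted average derivative as its slope (Theorem 3). A version of the classification needs no assumption that linear models are intelligible. It applies to explainers that never reverse the sign of a comparative static in given directions (Theorem 4).

The negative results rely on the requirement that an explanation be a possible model. Section 5.2 shows what can be achieved without it.

**Related Literature** Yang, Yoder and Zentefis (2026) continue the study of explanations as information, considering least squares, sampling error and certificates. The question here is whether an explanation can obey the restrictions that define the model class. Diewert and Wales (1987) address a related concern for flexible functional forms.

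The closest mathematical work concerns Lipschitz functions. Lancien and Pernecká (2013) construct convergent finite-rank projections that do not increase the Lipschitz constant for the $\ell_1$ norm. For arbitrary norms, Godefroy and Kalton (2003) and Pernecká and Smith (2015) construct such approximations without requiring them to be projections. The results below determine the norms for which they can be projections that fix linear functions. Lewicki and Prophet (2007) and Prophet and Shevchuk (2012) study shape-preserving projections onto a given subspace. Choné and Le Meur (2001) find an obstruction to approximating convex functions by convex piecewise linear finite elements. The lower bounds here cover all finite-dimensional families simultaneously. To my knowledge, the classification is new.

The paper also relates to work on regression weights. Regression slopes can often be written as weighted average derivatives (Stoker 1986; Yitzhaki 1996). Multiple treatments or a quadratic term can introduce contamination or negative weights (Goldsmith-Pinkham, Hull and Kolesár 2024; Kolesár and Plagborg-Møller 2024). Theorem 4 identifies when no linear projection can be both accurate and free of sign reversals.

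Three tools are borrowed. The positive result uses the simplicial interpolation of Kuhn (1960) and Lovász (1983), whose use for monotone models appears in Gupta et al. (2016). The negative results use a classical differentiation argument for sums of functions of linear forms (Kagan, Linnik and Rao 1973), and a case of Seever's (1966) identity for positive projections. I prove the versions needed.

**Outline** Section 2 gives the setting. Section 3 treats bounds in block form, and Section 4 treats all other bounds. Section 5 discusses sign reversals and the role of each requirement. Section 6 concludes. Proofs follow the references.

## 2 Setting

**Inputs and True Models** Inputs lie in a convex body $X\subset\mathbb R^K$, that is, a compact convex set with nonempty interior. They follow a distribution $\mu_0$ with full support. Outputs are real. Let $\mathrm{Lip}(X)$ be the space of Lipschitz functions on $X$. Given a convex body $S\subset\mathbb R^K$, the possible true models are

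$$F=\{f\in\mathrm{Lip}(X):\nabla f(x)\in S\text{ for almost every }x\}.$$

"Almost every" refers to Lebesgue measure. A *linear model* is a function $b+p\cdot x$.

**Example 1** (Elasticities). Inputs are the logarithms of skilled labor, unskilled labor and capital, and the output is log production. Nonnegative elasticities and nonincreasing returns give

$$S_1=\{p\ge0:p_1+p_2+p_3\le1\}.$$

A bound on the total labor elasticity gives $S_2=S_1\cap\{p_1+p_2\le0.7\}$.

**Example 2** (Robustness Certificates). A regulator knows that $|f(x)-f(x')|\le\|x-x'\|_r$ for some $r\in[1,\infty]$. Then $S$ is the unit ball of the dual norm.

**Explainers** The two axioms below are YYZ's.

**Definition 1.** An *explainer* is a map $\Gamma:F\to F$ whose range $\Phi$ spans a finite-dimensional space and contains every linear model in $F$, and which satisfies:

1. (Consistency) $\Gamma(\phi)=\phi$ for all $\phi\in\Phi$.
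2. (Mixture Invariance) $\Gamma(\lambda f+(1-\lambda)g)=\lambda\Gamma(f)+(1-\lambda)\Gamma(g)$ for all $f,g\in F$ and $\lambda\in[0,1]$.

Its *dimension* is that of the span of $\Phi$. No continuity is required.

**Utilitarian and Rawlsian Regimes** The DM has a finite action set $A$ and a continuous payoff $u(x,y,a)$. After an explanation $\phi$, her values in the two regimes are

$$U(\phi|\Gamma)=\max_{a}\inf_{f\in\Gamma^{-1}(\phi)}\mathbb E[u(x,f(x),a)],\qquad R(\phi|\Gamma)=\max_a\inf_{f\in\Gamma^{-1}(\phi)}\inf_{x\in X}u(x,f(x),a).$$

Replacing $\Gamma^{-1}(\phi)$ by $\{f\}$ gives the full-information values $\overline U(f)$ and $\overline R(f)$. Replacing it by $F$ gives the no-explanation values $\underline U$ and $\underline R$.

**Binding Directions** A *direction* is a nonzero vector, with parallel vectors identified. A direction is *binding* if it is normal to $S$ at a boundary point that has a unique supporting hyperplane. For a polytope, these are the facet normals. Every convex body is the intersection of its supporting half-spaces at such points (Rockafellar 1970, Theorem 18.8). In particular, the binding directions span $\mathbb R^K$.

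**Definition 2.** A spanning set $V$ of directions has *block form* if there are a basis $b_1,\dots,b_K$ and a partition $B_1,\dots,B_J$ of $\{1,\dots,K\}$ such that

$$V\subseteq\{b_1,\dots,b_K\}\cup\Big\{\sum_{i\in B_j}b_i:j=1,\dots,J\Big\}.$$

An *aligned cube* is a translate of $\{\sum_it_ib_i:0\le t_i\le s\}$ for some $s>0$. The set $S$ has block form if its binding directions do.

The following test does not require finding the basis.

**Proposition 1.** *A spanning set $V$ of directions has block form if and only if every hyperplane spanned by members of $V$ contains all but at most two members of $V$.*

## 3 Block Bounds

For bounds in block form, the contrast between the two regimes disappears.

**Theorem 1** (Almost-Perfect Explanations in Both Regimes). *Suppose that $S$ has block form and $X$ is an aligned cube. For every $m\ge1$, there is an explainer $\Gamma_m$ of dimension $(m+1)^K$ with the following property. If $u$ is $L$-Lipschitz in $y$, then for all $f\in F$, both*

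$$\overline U(f)-U(\Gamma_m(f)|\Gamma_m)\quad\text{and}\quad\overline R(f)-R(\Gamma_m(f)|\Gamma_m)$$

*are at most $L\operatorname{diam}(S)\operatorname{diam}(X)/m$. If $\mu_0$ is uniform, this rate is optimal: for a fixed true model and a fixed payoff with $L=1$, every explainer of dimension $n$ loses at least a constant times $n^{-1/K}$ in both regimes.*

The explainer rounds the input randomly to a grid and reports the expected output at the rounded input. Inputs in the same block share one rounding threshold, and different blocks use independent thresholds. Raising one input can only move that coordinate up the grid. Raising all inputs in a block is equivalent to shifting their common threshold. Each binding marginal effect of the explanation is therefore an average of the corresponding marginal effects of the true model.

The proof bounds the uniform distance between models that share an explanation. The same upper bound thus holds for an ambiguity-averse DM with any set of priors over inputs.

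## 4 All Other Bounds

Overlapping groups cannot each have their own threshold, so the construction stops at block form. The next theorem shows that every other construction stops there too.

**Theorem 2** (Futility of Explanations in Both Regimes). *Suppose that $S$ does not have block form, and let $X$ be any convex body. There is a quadratic model $q\in F$, not linear, with the following properties.*

1. *For every explainer $\Gamma$ and every $\delta>0$, some model in $\Gamma^{-1}(\Gamma(q))$ is uniformly within $\delta$ of a linear model.*
2. *There are a constant $c>0$ and a two-action problem, with payoff $1$-Lipschitz in $y$, such that $\overline U(q)=\overline R(q)=0$ but, for every explainer $\Gamma$,*

$$U(\Gamma(q)|\Gamma)=\underline U=-c\qquad\text{and}\qquad R(\Gamma(q)|\Gamma)=\underline R=-c .$$

The true model, the decision problem and the loss are all chosen before the explainer. Enlarging the family of intelligible models never helps in this problem.

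Nonlinear payoffs are not the cause. Let $w$ be the least squares residual of $q$ on linear models. An action with payoff $w(x)y$ earns $\mathbb E[w^2]>0$ under $q$. By part 1, no explanation guarantees more than $0$ for that action.

The proof begins by showing that an explainer extends to a linear operator $P$ on $\mathrm{Lip}(X)$. This operator is *faithful* to each binding direction $v$, meaning that

$$\partial_vg\ge0\quad\Longrightarrow\quad\partial_vPg\ge0 .$$

The main step concerns such operators.

**Proposition 2.** *Let $V$ be a set of directions. Suppose that a hyperplane $\xi^\perp$ is spanned by members of $V$ and omits at least three of them. Put $I=\{\xi\cdot x:x\in X\}$. Let $P$ be a linear idempotent operator of finite rank on $\mathrm{Lip}(X)$ that is faithful to every member of $V$. Then for each $\delta>0$, there is a Lipschitz $g:I\to\mathbb R$ such that $g'\in I$ almost everywhere, $g$ is uniformly within $\delta$ of an affine function, and*

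$$P\big[g(\xi\cdot x)-\tfrac12(\xi\cdot x)^2\big]\ \text{ is constant.}$$

To see the mechanism, consider models that depend only on the index $\xi\cdot x$. Faithfulness along the hyperplane forces their explanations to depend only on that index. Faithfulness along the three omitted directions forces the explanation of a quadratic in the index to be a polynomial of degree at most two.

If that explanation is linear, the curvature is lost. If it is not, Consistency and finite dimension force the explainer to read the slope of an index model at only finitely many points. A nearly linear model can imitate the quadratic near those points, so the curvature is again unverifiable.

**Corollary 1.**

1. *Suppose the binding directions are the coordinate axes and the indicator vectors of some groups, each with at least two inputs. Then $S$ has block form if and only if the groups are pairwise disjoint. In Example 1, $S_1$ has block form and $S_2$ does not.*
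2. *In Example 2, $S$ has block form if and only if $K=1$, or $r=1$, or $r=\infty$ and $K\le3$.*

When every direction binds, much more can be said. Call a model *smooth* if it extends to a continuously differentiable function on $\mathbb R^K$.

**Theorem 3** (Only Linear Explanations). *Suppose that $K\ge2$ and every boundary point of $S$ has a unique supporting hyperplane. For every explainer $\Gamma$, there is a probability measure $\rho$ on $X$ such that the explanation of each smooth $f\in F$ is a linear model with slope*

$$\int_X\nabla f\,d\rho .$$

*If $\Gamma$ is continuous under uniform convergence, then every intelligible model is linear.*

Theorem 3 covers Example 2 with $1<r<\infty$. With one input, a Lipschitz certificate is compatible with arbitrarily accurate explanations. With two inputs and Euclidean distance, an explanation of a smooth model can report only an intercept and an average gradient.

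## 5 Discussion

### 5.1 Sign Reversals

Faithfulness is a natural requirement in its own right. If moving the inputs in direction $v$ never lowers the true output, the explanation should not say that it sometimes does. The same classification applies to this requirement in YYZ's original linear setting, with no assumption on which models are intelligible.

**Theorem 4** (Accuracy Without Sign Reversals). *Let $V$ be a spanning set of directions. Consider linear idempotent operators $P$ of finite rank on $\mathrm{Lip}(X)$ that are faithful to every member of $V$. Let $e(P)$ be the supremum of $\|Pf-f\|_\infty$ over all $f$ with Euclidean Lipschitz constant at most one.*

1. *If $V$ has block form and $X$ is an aligned cube, then $\inf_Pe(P)=0$.*
2. *If $V$ does not have block form, then every such $P$ has $e(P)\ge\operatorname{width}(X)/16$, where $\operatorname{width}(X)$ is the least distance between two parallel supporting hyperplanes of $X$.*

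For example, take two inputs on the unit square. An arbitrarily accurate projection can preserve the signs of the effects of raising $x_1$, raising $x_2$, and raising both equally. If it must also preserve the sign of substituting $x_1$ for $x_2$ one for one, its error is at least $1/16$, however many regressors it uses.

### 5.2 The Role of Each Requirement

*Explanations outside $F$.* Consider least squares on polynomials of degree $m$. Differences between models in $F$ with the same fitted polynomial are uniformly Lipschitz and have mean zero. As $m\to\infty$, any uniform limit of such differences is orthogonal to all polynomials, and hence is zero. By the Arzelà–Ascoli theorem, the differences converge uniformly to zero.

Least squares is therefore almost perfectly *informative* for every $S$, which repairs YYZ's Theorem 1 on these classes. Theorem 2 gives the price. Outside block form, for all large $m$, the fitted polynomial of some possible model violates the bounds.

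*Dropping Consistency.* Suppose $S=-S$. Pernecká and Smith (2015, Corollary 1.2) prove that the Lipschitz-free space over a finite-dimensional compact convex set has the metric approximation property, for every norm. Taking adjoints gives linear finite-rank maps from $F$ into $F$ that approximate the identity uniformly.

*Dropping Mixture Invariance.* Least squares constrained to the polynomials of degree at most $m$ in $F$ satisfies Consistency and respects the bounds. It converges to the true model because the polynomials in $F$ are dense in $F$.

## 6 Conclusion

Under convex bounds on marginal effects, and with linear models intelligible, the geometry of the bounds decides whether YYZ's explainers can be almost perfect. Bounds in block form permit this on an aligned cube, for Utilitarian and Rawlsian decision makers alike. Any other bounds leave a fixed problem in which no explanation helps either of them.

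Three questions remain open. I do not classify the input sets, beyond aligned cubes, on which block bounds permit accurate explanation. I do not know whether Theorem 2 holds when linear models need not be intelligible. Nor do I know whether allowing an arbitrarily small violation of the bounds restores accuracy.

## Proofs

For $g\in\mathrm{Lip}(X)$, the inequality $\partial_vg\ge0$ holds almost everywhere if and only if $g(x+tv)\ge g(x)$ whenever $t>0$ and both points lie in $X$. Higher derivatives are taken as distributions on the interior of $X$.

A linear operator $P$ that is faithful to $v$ is also faithful to $-v$, and it satisfies $\partial_vPg=0$ whenever $\partial_vg=0$. Throughout, fix $p_0\in\operatorname{int}S$ and put $f_0(x)=p_0\cdot x$.

**Proof of Proposition 1** Suppose the hyperplane condition holds, and choose a basis $b_1,\dots,b_K$ from $V$. The hyperplane spanned by $\{b_j\}_{j\ne i}$ omits $b_i$, so it omits at most one other direction. Thus at most one nonbasis direction has a nonzero $i$th coordinate. The nonbasis directions therefore have disjoint supports. Rescaling the basis vectors makes all their nonzero coordinates equal to one. Adding singleton blocks gives block form.

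Conversely, suppose $V$ has block form, and let $W_j=\operatorname{span}\{b_i:i\in B_j\}$. Then $\mathbb R^K=\bigoplus_jW_j$. Each member of $V$ lies in some $W_j$, and $W_j$ contains at most $\dim W_j+1$ members. A hyperplane spanned by members of $V$ must contain all the $W_j$ but one, and at least $\dim W_j-1$ members of the remaining one. It omits at most two directions. ■

**Lemma 1.** *Every explainer extends to a linear idempotent operator $P$ of finite rank on $\mathrm{Lip}(X)$. This operator fixes all linear models and is faithful to every binding direction.*

*Proof.* The set $F-f_0$ is convex and contains a small positive multiple of every Lipschitz function. On this set, the map $g\mapsto\Gamma(f_0+g)-f_0$ is affine and vanishes at zero. It therefore has a unique linear extension $P$ to $\mathrm{Lip}(X)$. Since $P$ fixes linear models with small slopes, it fixes all linear models. In particular $Pf_0=f_0$, so $P=\Gamma$ on $F$. Because $F$ spans $\mathrm{Lip}(X)$, the operator $P$ is idempotent and has range $\operatorname{span}\Phi$.

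Let $v$ be the outer normal at a boundary point $p$ with a unique supporting hyperplane. The open sets $(p-\operatorname{int}S)/t$ increase as $t\downarrow0$. By uniqueness of the supporting hyperplane, their union is the half-space $\{z:z\cdot v>0\}$. Every compact subset $D$ of this half-space thus satisfies $p-tD\subseteq S$ for small $t>0$.

Suppose $\partial_vg\ge0$ and $\delta>0$. The gradients of $g+\delta\,v\cdot x$ lie almost everywhere in such a compact set. Hence $p\cdot x-t(g+\delta\,v\cdot x)\in F$ for small $t>0$. Its image $p\cdot x-t(Pg+\delta\,v\cdot x)$ also belongs to $F$. Since $z\cdot v\le p\cdot v$ for all $z\in S$, we obtain $\partial_vPg\ge-\delta|v|^2$. Now let $\delta\downarrow0$. ■

**Proof of Theorem 1 (Almost-Perfect Explanations in Both Regimes)** Change coordinates so that $X=[0,1]^K$ and each $b_i$ is parallel to $e_i$. Let $\omega_1,\dots,\omega_J$ be independent and uniform on $[0,1)$. Define

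$$\hat x_i=\frac{\lfloor mx_i+\omega_j\rfloor}{m}\quad(i\in B_j),\qquad\Gamma_mf(x)=\mathbb E_\omega[f(\hat x)].$$

The point $\hat x$ lies in the grid $\{0,1/m,\dots,1\}^K$. The probability that $\hat x\ne\hat x'$ is at most $m\|x-x'\|_1$, so $\Gamma_mf$ is Lipschitz. The operator $\Gamma_m$ is linear, depends only on the grid values of $f$, and reproduces those values. It is therefore idempotent of rank $(m+1)^K$. It fixes linear models because $\mathbb E_\omega[\hat x]=x$.

*Faithfulness.* For fixed $\omega$, raising $x_i$ weakly raises $\hat x_i$ and changes no other coordinate. So $\Gamma_m$ is faithful to $e_i$.

Now suppose $f$ is nondecreasing along $\mathbf 1_B$ for a block $B$, and let $x,\ x+t\mathbf 1_B\in X$ with $t>0$. Condition on the thresholds of the other blocks. For $0\le s<mt+1$, put

$$h(s)=f\big(\lfloor mx_B+s\mathbf 1\rfloor/m,\ \hat x_{-B}\big).$$

The argument of $f$ lies in $X$. The conditional expected output at $x+t\mathbf 1_B$, minus that at $x$, equals

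$$\int_{mt}^{mt+1}h-\int_0^1h=\int_0^{mt}[h(s+1)-h(s)]\,ds\ge0 .$$

The inequality holds because the two grid points differ by $\mathbf 1_B/m$. So $\Gamma_m$ is faithful to $\mathbf 1_B$.

The set $S$ is the intersection of finitely many half-spaces $\{p:p\cdot v\le c_v\}$ whose normals are among these directions, up to sign. If $f\in F$, then $c_v(v\cdot x)/|v|^2-f$ is nondecreasing along $v$. By faithfulness, so is $c_v(v\cdot x)/|v|^2-\Gamma_mf$. Hence $\Gamma_mf\in F$, and $\Gamma_m$ is an explainer.

*Upper bound.* Return to the original coordinates. Two models with the same explanation agree on the grid, and their difference is $\operatorname{diam}(S)$-Lipschitz. They therefore differ by at most $\operatorname{diam}(S)\operatorname{diam}(X)/m$ everywhere. This gives both payoff bounds.

*Lower bound.* This is the standard argument with disjoint bumps. Work on the unit cube, and choose $r>0$ so that $S$ contains the ball of radius $r$ about $p_0$. Let $k=\lceil(2n)^{1/K}\rceil$. Divide $X$ into $N=k^K$ equal cubes $C_j$, and put $h_j(x)=r\operatorname{dist}(x,\mathbb R^K\setminus C_j)$.

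For an explainer of dimension $n$ with extension $P$, consider the polytope

$$\Big\{z\in[-1,1]^N:P\sum_jz_jh_j=0\Big\}.$$

It is nonempty, and any vertex has at least $N-n\ge N/2$ coordinates equal to $\pm1$. For such a vertex, $f=f_0+\sum_jz_jh_j$ belongs to $F$ and has the same explanation as $f_0$. Moreover, $\mathbb E|f-f_0|\ge c_Kr/k$, where $c_K>0$ depends only on $K$. With true model $f_0$ and the single payoff $-|y-f_0(x)|$, the loss in each regime is at least this large. ■

**Lemma 2.** *Let $P$ be a linear operator on $\mathrm{Lip}(X)$ that is faithful to a set of directions spanning $\xi^\perp$, and let $I=\{\xi\cdot x:x\in X\}$. There is a linear operator $P_\xi$ on $\mathrm{Lip}(I)$ such that*

$$P[g(\xi\cdot x)]=(P_\xi g)(\xi\cdot x).$$

*If $P$ is also faithful to pairwise nonparallel vectors $w_0,\dots,w_k\notin\xi^\perp$, then $P_\xi$ maps polynomials of degree at most $k$ to polynomials of degree at most $k$.*

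*Proof.* The derivative of $P[g(\xi\cdot x)]$ vanishes along each spanning direction, and hence along all of $\xi^\perp$. Since $X$ is convex, this function depends only on $\xi\cdot x$. Restricting it to a segment that joins a minimizer and a maximizer of $\xi\cdot x$ shows that $P_\xi g$ is Lipschitz.

Fix $j\le k$. The powers $(\eta\cdot x)^j$, with $\eta\in\bigcup_iw_i^\perp$, span the homogeneous polynomials of degree $j$. To see this, suppose a linear functional $\lambda$ annihilates them. Then $\eta\mapsto\lambda((\eta\cdot x)^j)$ is a polynomial of degree at most $k$ that vanishes on $k+1$ distinct hyperplanes, so it is zero. The powers with unrestricted $\eta$ span the homogeneous polynomials, so $\lambda=0$.

Each of these spanning powers is constant along some $w_i$, and so is its image under $P$. Thus

$$\partial_{w_0}\cdots\partial_{w_k}Pf=0$$

for every polynomial $f$ of degree at most $k$. For $f=g(\xi\cdot x)$, this says that

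$$\Big(\prod_{i=0}^k\xi\cdot w_i\Big)\,(P_\xi g)^{(k+1)}=0$$

on the interior of $I$. The product is nonzero, which proves the claim. ■

**Lemma 3.** *Let $T$ be a positive linear operator of finite rank on $L^\infty(I)$ or on $C(X)$, with $T1=1$ and $T^2=T$. Suppose $T\psi=\psi$. Then there is a finite set $Z\subset\mathbb R$ such that $Th=0$ whenever, for some $\delta>0$, the function $h$ vanishes on $\{\operatorname{dist}(\psi,Z)<\delta\}$.*

*Proof.* We first show that $Th=0$ implies $T(\psi h)=0$. Assume $|h|\le1$, and put $d=T(\psi^2)-\psi^2$. Then $Td=0$, and for every real $s$,

$$T((\psi-s)^2)=d+(\psi-s)^2 .$$

For $\varepsilon>0$, we have $|(\psi-s)h|\le\varepsilon+(\psi-s)^2/\varepsilon$. Since $T(\psi h)=T((\psi-s)h)$, positivity gives

$$|T(\psi h)|\le\varepsilon+\frac{d+(\psi-s)^2}{\varepsilon}.$$

Taking the pointwise infimum over rational $s$ yields $|T(\psi h)|\le\varepsilon+d/\varepsilon$. Apply $T$ once more. Since $T^2=T$ and $Td=0$, we get $|T(\psi h)|\le\varepsilon$. Hence $T(\psi h)=0$.

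Because $T$ has finite rank, some nonzero polynomial $\pi$ satisfies $T(\pi(\psi))=0$. The first step then gives $T(\pi(\psi)^2)=0$. Let $Z$ be the set of real zeros of $\pi$. If $h$ vanishes on $\{\operatorname{dist}(\psi,Z)<\delta\}$, then $|h|\le C\pi(\psi)^2$ for some constant $C$. Positivity gives $Th=0$. ■

**Proof of Proposition 2** Let $P_\xi$ be as in Lemma 2. It is idempotent and has finite rank. Faithfulness to a direction outside $\xi^\perp$ shows that it preserves nondecreasing functions, and hence maps constants to constants. The formula

$$T(g')=(P_\xi g)'$$

therefore defines a positive idempotent operator of finite rank on $L^\infty(I)$.

Write $t$ for the identity function on $I$. Lemma 2 with $k=1$ and $k=2$ gives constants $\gamma,\alpha,\beta$ such that

$$T1=\gamma,\qquad Tt=\alpha t+\beta .$$

Idempotence implies $\gamma\in\{0,1\}$. It suffices to find $g$, within $\delta$ of an affine function, with $g'\in I$ and $T(g'-t)=0$. Fix $t_0\in I$.

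*Case 1: $\gamma=0$.* Positivity implies $T=0$. Take $g'=t_0$.

*Case 2: $\gamma=1$ and $\alpha=0$.* Positivity implies $\beta\in I$. Take $g'=\beta$.

*Case 3: $\gamma=1$ and $\alpha\ne0$.* The function $\psi=\alpha t+\beta$ is injective and satisfies $T\psi=\psi$. By Lemma 3, there is a finite set of points such that $T$ annihilates every function vanishing in a neighborhood of that set. Let $N$ be such a neighborhood with length less than $\delta/|I|$. Take $g'=t$ on $N\cap I$ and $g'=t_0$ elsewhere. Then $T(g'-t)=0$. Also $\int_I|g'-t_0|<\delta$, so $g$ is within $\delta$ of an affine function. ■

**Proof of Theorem 2 (Futility of Explanations in Both Regimes)** By Proposition 1, some hyperplane $\xi^\perp$ is spanned by binding directions and omits at least three of them. Choose $\kappa>0$ so small that $p_0+\kappa t\xi\in S$ for all $t\in I$. Put

$$q(x)=f_0(x)+\tfrac\kappa2(\xi\cdot x)^2 .$$

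Then $q\in F$, and $q$ does not depend on the explainer.

Given an explainer, let $P$ be its extension from Lemma 1. Apply Proposition 2 with tolerance $\delta/\kappa$. This gives a function $g$ and a constant $b=P[g(\xi\cdot x)-\frac12(\xi\cdot x)^2]$. The model

$$f(x)=f_0(x)+\kappa\,[g(\xi\cdot x)-b]$$

belongs to $F$ because $g'\in I$. Since $P$ fixes constants, $Pf=Pq$. Finally, $f$ is within $\delta$ of a linear model. This proves part 1.

For part 2, let $2c$ be the $L^1(\mu_0)$ distance from $q$ to the space of linear models. It is positive, because this space is finite-dimensional and $\mu_0$ has full support. Define

$$u(x,y,1)=-|y-q(x)|,\qquad u(x,y,0)=-c .$$

With full information about $q$, action $1$ earns $0$ in both regimes. By part 1, its Utilitarian guarantee after any explanation of $q$ is at most $-2c$. Its Rawlsian guarantee, and its guarantees without an explanation, are no larger. In each of these cases, the DM strictly prefers action $0$ and receives $-c$. ■

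**Proof of Corollary 1** Disjoint groups have block form by definition. If distinct groups $B$ and $B'$ both contain $i$, then the coordinate hyperplane $e_i^\perp$ omits $e_i$, $\mathbf 1_B$ and $\mathbf 1_{B'}$. Proposition 1 then rules out block form. In Example 1, the only group for $S_1$ is $\{1,2,3\}$, while $S_2$ also has $\{1,2\}$.

For part 2, the case $K=1$ is immediate, so let $K\ge2$. A set in block form has at most $3K/2$ directions. If $r=1$, the binding directions are the coordinate axes. If $1<r<\infty$, every direction binds. If $r=\infty$, the binding directions are the $2^{K-1}$ sign vectors, counted up to sign. There are too many of them when $K\ge4$. They form a basis when $K=2$. When $K=3$, three of them form a basis and

$$(1,1,-1)+(1,-1,1)+(-1,1,1)=(1,1,1).\qquad■$$

**Proof of Theorem 3 (Only Linear Explanations)** Every direction binds, so the extension $P$ from Lemma 1 is faithful to every direction. Since $K\ge2$, Lemma 2 applies for all $\xi\ne0$ and all $k$. The powers $(\xi\cdot x)^k$ with $\xi_1\ne0$ span the polynomials. Hence $P$ maps polynomials to polynomials.

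*Step 1: one operator acts on all partial derivatives.* For polynomials $f$, define

$$T(\partial_1f)=\partial_1Pf .$$

Every polynomial has the form $\partial_1f$. Faithfulness makes $T$ well defined and positive on $X$. It is idempotent, has finite rank, and satisfies $T1=1$. It is thus a contraction in the uniform norm. It extends to $C(X)$ with the same properties and the same finite-dimensional range of polynomials.

If $f=g(\xi\cdot x)$ is a polynomial with $\xi_1\ne0$, then

$$\nabla f=g'(\xi\cdot x)\,\xi,\qquad\nabla Pf=(P_\xi g)'(\xi\cdot x)\,\xi .$$

Comparing first coordinates gives $T[g'(\xi\cdot x)]=(P_\xi g)'(\xi\cdot x)$. By linearity,

$$\nabla Pf=T\nabla f\tag{1}$$

for all polynomials $f$, with $T$ applied to each coordinate.

Since $P$ is faithful and fixes linear models, $\|\partial_iPh\|_\infty\le\|\partial_ih\|_\infty$ for all Lipschitz $h$. Approximating a smooth $f$ and its gradient uniformly by polynomials therefore extends (1) to all smooth $f$.

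*Step 2: the range of $T$ consists of constants.* Let $\psi$ be a polynomial in the range, and let $Z$ be the finite set from Lemma 3. Then $Th=0$ for every continuous $h$ that vanishes on $\psi^{-1}(Z)$. Indeed, such an $h$ is the uniform limit of $\operatorname{sign}(h)(|h|-\varepsilon)_+$ as $\varepsilon\downarrow0$. By compactness of $X$, Lemma 3 applies to each of these functions.

Choose a polynomial $\theta$ with $\theta(z)=z$ and $\theta'(z)=0$ for every $z\in Z$. Fix $j$, and put $f(x)=x_j\,\theta(\psi(x))$. Then $\nabla f-\psi e_j$ vanishes on $\psi^{-1}(Z)$. By (1),

$$\nabla Pf=(T\psi)e_j=\psi e_j .$$

Equality of mixed partial derivatives gives $\partial_i\psi=0$ for all $i\ne j$. Since $j$ is arbitrary and $K\ge2$, the function $\psi$ is constant.

The Riesz representation theorem now gives a probability measure $\rho$ with $Th=\int h\,d\rho$. Together with (1), this proves the first claim.

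*Step 3: continuous explainers.* Fix $x_0\in\operatorname{int}X$ and $f\in F$. For $\lambda\in(0,1)$, the function $\lambda^{-1}f(x_0+\lambda(x-x_0))$ is defined on a neighborhood of $X$ and has gradient in $S$ almost everywhere. Mollifying it and letting $\lambda\uparrow1$ shows that smooth models are uniformly dense in $F$. Linear models form a closed set. If $\Gamma$ is continuous, every explanation is therefore linear. ■

**Proof of Theorem 4 (Accuracy Without Sign Reversals)** For part 1, use the operators $\Gamma_m$ from the proof of Theorem 1. They are defined on all of $\mathrm{Lip}(X)$ and are faithful to $V$. Since $x$ and $\hat x$ lie in a common grid cell, $e(\Gamma_m)\le\operatorname{diam}(X)/m$.

For part 2, take a unit vector $\xi$ from Proposition 1 and a function $g$ from Proposition 2. Put

$$h(x)=g(\xi\cdot x)-\tfrac12(\xi\cdot x)^2 .$$

Then $h$ is $|I|$-Lipschitz and $Ph$ is constant. The uniform distance on $I$ from $t^2/2$ to the affine functions is $|I|^2/16$. Hence

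$$|I|\,e(P)\ge\|h-Ph\|_\infty\ge\frac{|I|^2}{16}-\delta .$$

Let $\delta\downarrow0$ and use $|I|\ge\operatorname{width}(X)$. ■
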